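# The price of ethics in error probability: the reinforced doubly adaptive biased coin design compared with the balanced design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compound optimal targets give up inferential efficiency in order to assign more patients to the better treatment. We ask how this affects the probability of a wrong conclusion for a given covariate profile. We study the reinforced doubly adaptive biased coin design for normal responses with known variance, conditionally on the covariates. The target must satisfy a linear growth condition, and the probability of assigning an over-represented treatment must stay away from one.

For randomization functions with a jump at balance there is a critical treatment effect. Below it, the probability of recommending the inferior treatment is asymptotically equal to that of the perfectly balanced design, even when the limiting allocation is unbalanced, and the one-sided Wald test loses a bounded number of patients. Above it, the ratio of the two error probabilities grows exponentially along a subsequence. We bound the critical effect explicitly and, for a reinforced rule with a determinant criterion and bounded weights, find its exact asymptotic value in rare strata. For smooth functions we obtain the limit of the ratio below an explicit bound on the effect. By contrast, with chi-square ethical weights and a determinant criterion, the error probability does not decay exponentially.

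## 1. Introduction

A comparative trial should treat its own patients well and reach the right conclusion for later ones. Response-adaptive procedures serve the first aim by moving away from balance, and are generally thought to pay with the second. For trials with treatment/covariate interactions, Baldi Antognini and Zagoraiou [5] made this exchange explicit. Their compound target balances ethical gain against a variance criterion, and their reinforced doubly adaptive biased coin design (RDBCD) converges to it, forcing the allocation more strongly in rare strata.

On the variance scale, a stratum of $N$ patients with limiting allocation $\pi$ loses the equivalent of $N\{1-4\pi(1-\pi)\}$ patients. The same quantity drives the usual approximations of power [4, 8], while local alternatives are studied, for instance, in [13]. Azriel, Mandel and Rinott [2] observed that fixed alternatives call for large deviations, and derived the error exponents of nonadaptive allocations. In the bandit literature, balanced sampling is known to have the optimal exponent for two normal arms with equal variances [12], and to be undominated for Bernoulli arms [16]. None of these results gives the error probability, at a fixed alternative, of a design that converges to an ethically skewed target.

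This paper therefore asks: *how much more likely is the RDBCD than the balanced design to recommend the wrong treatment for a given profile?* Under the conditions of Section 2, for rules with a jump and effects below a critical value, the ratio of the two probabilities tends to one. The loss of the Wald test is then a finite number of patients, which we compute, instead of a fraction of the sample. The reason is that a trial which errs has typically estimated a negligible effect all along, and so has kept its allocation balanced. The skewing takes place in the trials that reach the right conclusion.

A similar idea underlies stochastic curtailment [14], but here there is no stopping rule and the designs are left unchanged. Our proofs use the Brownian representation of Robbins and Siegmund [15] (see also [11]), the last-crossing argument of [5, 10], and exponential tilting in the manner of [3]. The new ingredients are tail bounds and a local limit theorem for the imbalance, conditional on the final value of the Brownian motion.

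Section 2 describes the model. Section 3 gives the error probabilities and Section 4 the critical effect. Section 5 treats the compound targets of [5], and Section 6 is a short discussion. The longer proofs are in the Appendix. Throughout, responses are normal with known variance, and the number of strata and the effects stay fixed as the sample grows.

## 2. The linear model and the reinforced design

The covariates define $K$ strata with positive probabilities $\mathbf p=(p_1,\dots,p_K)$. With all interactions included, the linear model of [5] leaves both mean responses free in every stratum. Let $\theta_s$ be the mean under $A$ minus the mean under $B$ in stratum $s$, larger responses being better. Responses are independent and normal with variance 1, so effects are measured in standard deviations.

We condition on a covariate sequence whose empirical frequencies $\hat{\mathbf p}$ converge to $\mathbf p$, as almost every sequence does. After $k$ patients of stratum $s$, let $x_{s,k}$ be the proportion assigned to $A$, let $\hat\theta_{s,k}$ be the difference of the sample means, and let $I_{s,k}=kx_{s,k}(1-x_{s,k})$.

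A fixed initial stage gives each treatment at least one patient in each stratum. Afterwards, a patient of stratum $s$ receives $A$ with probability $\varphi(x,y,z)$. Here $x$ is the current proportion in that stratum, $y=\pi_s^*(\hat{\boldsymbol\theta},\hat{\mathbf p})\in(0,1)$ is the estimated target and $z=\hat p_s$. Of the defining properties of the RDBCD we need only

$$
\varphi(x,y,z)\le y\ \text{ if }x\ge y,\qquad \varphi(1-x,1-y,z)=1-\varphi(x,y,z). \tag{2.1}
$$

The following examples appear in [5].

- $\varphi_Z=y$, from [17].
- $\varphi_{BAZ_1}$ multiplies the odds of $y$ by $\{(1-x+y)/(1+x-y)\}^{\nu/z}$, with $\nu>0$.
- $\varphi_{BAZ_2}$ multiplies them by $e^{-h/z}$ when $x>y$, where $h=K^{-1}\log\{(1+\varepsilon)/(1-\varepsilon)\}$ and $0<\varepsilon<1$.
- $\varphi_{\rm ERADE}=\rho_Ey$ when $x>y$, with $0\le\rho_E<1$, from [10].

We study stratum 1 and write $\theta=\theta_1$, $p=p_1$. Put

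$$
g(y)=\frac{y-1/2}{y(1-y)},
$$

an increasing function. In the conditions below, an upper limit is the limit of suprema over shrinking neighbourhoods.

**H1.** For each $s$, $g(\pi_s^*(\boldsymbol\theta,\mathbf q))=\kappa_s(\boldsymbol\theta,\mathbf q)\,\theta_s$, where $\kappa_s\ge0$ is continuous and even in $\boldsymbol\theta$, continuous jointly with $\mathbf q$, and
$$\bar\kappa_s=\limsup_{\mathbf q\to\mathbf p}\ \sup_{\boldsymbol\theta}\kappa_s(\boldsymbol\theta,\mathbf q)<\infty .$$

**H2.** For each $s$,
$$\bar\rho_s=\limsup_{\mathbf q\to\mathbf p}\ \sup\{\varphi(x,y,q_s):\ \boldsymbol\theta\in\mathbb R^K,\ y=\pi_s^*(\boldsymbol\theta,\mathbf q),\ x>y\}<1 .$$

**H3.** The function $\varphi$ is of one of two kinds.

- It *has a jump*: for some $\eta>0$, $\varphi\le1/2-\eta$ whenever $x>y$, $|y-1/2|\le\eta$ and $|z-p|\le\eta$.
- It is *smooth*: for some $\gamma\ge0$, $\varphi=y-\{\gamma+o(1)\}(x-y)$ as $(x,y,z)\to(1/2,1/2,p)$.

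Section 5 verifies H1 and H2 for compound targets. We write $\bar\kappa=\bar\kappa_1$, $\bar\rho=\bar\rho_1$ and $\kappa_0=\kappa_1((0,\theta_2,\dots,\theta_K),\mathbf p)$. By symmetry it suffices to consider $\theta>0$.

The first part of the next lemma is the representation of [15], applied to several strata.

**Lemma 2.1.** *Let $X_1,\dots,X_K$ be independent Brownian motions with unit variance and drifts $\theta_s$, and let $\zeta_{s,k}$ be independent uniform variables. After the initial stage, give $A$ to the $k$th patient of stratum $s$ when $\zeta_{s,k}$ does not exceed the allocation probability, and set*
$$I_{s,k}\hat\theta_{s,k}=X_s(I_{s,k}).$$
*The assignments and estimates then have the same joint law as in the trial.*

*Under H1 and H2, for every $s$ and $H$ there is an almost surely finite index, depending only on $X_s$ and $(\zeta_{s,k})_k$, beyond which $I_{s,k}>H$. Hence $\hat\theta_{s,k}\to\theta_s$, uniformly over the behaviour of the other strata.*

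*Proof.* See Appendix A.1. ∎

## 3. Error probabilities and balanced designs

Drop the subscript 1, and let $N$ be the number of patients in stratum 1 among the first $n$. Fix $c\in\mathbb R$ and define

$$
\beta_n(\theta)=P_\theta\big(\sqrt{I_N}\,\hat\theta_N\le c\big),\qquad
Q_n(\theta)=\frac{\beta_n(\theta)}{\Phi(c-\theta\sqrt N/2)},
$$

where $\Phi$ is the standard normal distribution function and the other effects are held fixed. For $c=0$, $\beta_n$ is the probability of recommending the inferior treatment. For $c>0$, it is the type II error of the one-sided Wald test. The denominator of $Q_n$ is the same probability under exact balance.

Let

$$
\theta_*=\frac{2}{\sqrt{\bar\kappa^2+r(\bar\rho)^2}},\qquad
r(\rho)^2=\begin{cases}\{2(1-\rho)\}^{-2},&\rho\ge1/2,\\[2pt]
\min\big\{1,\ \big(2\log\frac{1-\rho}{\rho}\big)^{-1}\big\},&\rho<1/2 .\end{cases}
$$

The function $r$ is continuous and nondecreasing, with $r(0)=0$. Set $\tau=0$ if $\varphi$ has a jump, and $\tau^2=(1+\kappa_0^2)/\{4(1+2\gamma)\}$ if it is smooth. In the smooth case $\bar\rho\ge1/2$, so $\theta\tau<1$ whenever $\theta<\theta_*$.

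**Theorem 3.1.** *Under H1–H3, for $0<\theta<\theta_*$,*

$$
Q_n(\theta)\longrightarrow\frac1{\sqrt{1-\theta^2\tau^2}}\exp\left\{\frac{\theta^2\kappa_0^2c^2}{8(1-\theta^2\tau^2)}\right\}. \tag{3.1}
$$

*In particular, $Q_n(\theta)\to1$ if $\varphi$ has a jump and $c=0$. Furthermore, the size of the test at $\theta=0$ is $1-\Phi(c)+o(N^{-1/2})$.*

*Proof.* See Appendix A.3. ∎

Following [7], define the deficiency $d_n$ by requiring that a balanced design with $N-d_n$ patients give the same size and the same type II error. The sample size is treated here as a real number.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1,*

$$
d_n\longrightarrow\frac{\kappa_0^2c^2}{1-\theta^2\tau^2}-\frac4{\theta^2}\log(1-\theta^2\tau^2).
$$

*For a function with a jump, the limit is $\kappa_0^2c^2$.*

*Proof.* The balanced test of equal size has critical value $c_n=c+o(N^{-1/2})$. For fixed $d$, the normal tail approximation gives
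$$\Phi(c_n-\theta\sqrt{N-d}/2)\big/\Phi(c-\theta\sqrt N/2)\to e^{\theta^2d/8}.$$
The left side increases with $d$, so the claim follows from (3.1). ∎

| Function | Kind | $4\tau^2$ |
|---|---|---|
| $\varphi_Z$ | smooth, $\gamma=0$ | $1+\kappa_0^2$ |
| Coin of [9] with exponent $\nu$ | smooth, $\gamma=\nu$ | $(1+\kappa_0^2)/(1+2\nu)$ |
| $\varphi_{BAZ_1}$ | smooth, $\gamma=\nu/(2p)$ | $(1+\kappa_0^2)\,p/(p+\nu)$ |
| $\varphi_{BAZ_2}$, $\varphi_{\rm ERADE}$ | jump | $0$ |

*Table 1. The constant $\tau$ for the usual randomization functions.*

**Remark 3.1.** The allocation still converges to $\pi=\pi_1^*(\boldsymbol\theta,\mathbf p)$ [5, Theorem 7.1]. A design that used this proportion from the start would have error probability $\Phi(c-\theta\sqrt{N\pi(1-\pi)})$. When $\pi\ne1/2$ and $\theta<\theta_*$, the RDBCD is therefore exponentially more reliable than the fixed design to which it converges.

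**Remark 3.2.** For a smooth function and $\kappa_0=0$, the limiting deficiency tends to $1/(1+2\gamma)$ as $\theta\to0$. This is the familiar loss of a biased coin [1]. For complete randomization, $\theta_*=2$ and the limit in (3.1) is $(1-\theta^2/4)^{-1/2}$, so the constant in $\theta_*$ cannot be increased in general.

## 4. The critical treatment effect

For functions with a jump, the conclusion of Theorem 3.1 persists until the error exponent itself changes. With $c$, the covariate sequence and the other effects fixed, let

$$
\theta_{\rm cr}=\sup\{\theta>0:\ \limsup_n N^{-1}\log Q_n(\theta)\le0\}.
$$

**Theorem 4.1.** *Assume H1 and H2, and let $\varphi$ have a jump. Then $\theta_{\rm cr}\ge\theta_*$. For every $0<\theta<\theta_{\rm cr}$,*

$$
Q_n(\theta)\to e^{\theta^2\kappa_0^2c^2/8}\quad\text{and}\quad d_n\to\kappa_0^2c^2,
$$

*whereas $\limsup_nN^{-1}\log Q_n(\theta)>0$ for every $\theta>\theta_{\rm cr}$.*

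*Proof.* See Appendix A.3. ∎

Both the skewness of the target and the randomness of the coin limit the critical effect. Let
$$\underline\rho=\liminf_{z\to p}\ \inf\{\varphi(x,y,z):0<x<1,\ y\ge1/2\}.$$

**Proposition 4.1.** *Assume H1 and H2. Then $\liminf_nN^{-1}\log Q_n(\theta)>0$ in each of the following cases.*

(a) *For some $a<0$, the target $y=\pi_1^*((a,\theta_2,\dots,\theta_K),\mathbf p)$ satisfies $4y(1-y)(\theta-a)^2<\theta^2$.*

(b) *$\theta^2>8\log(1/\underline\rho)$.*

*In particular, $\theta_{\rm cr}<\infty$ if the target in* (a) *differs from $1/2$ for some $a$.*

*Proof.* The denominator of $Q_n$ is $\exp\{-N\theta^2/8+o(N)\}$.

(a) We change measure as in [12]. Under $P_a$ the estimates are consistent by Lemma 2.1, and the last-crossing argument of [5, Theorem 7.1] gives $x_N\to y$. So, with $P_a$-probability tending to one, the error event occurs and the log-likelihood ratio of $\theta$ to $a$ is
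$$(\theta-a)X(I_N)-(\theta^2-a^2)I_N/2=-Ny(1-y)(\theta-a)^2/2+o(N).$$
Thus $\liminf N^{-1}\log\beta_n\ge-y(1-y)(\theta-a)^2/2$.

(b) Fix $\rho'\in(0,\underline\rho)$ and a large $k_0$. With positive probability, $X(t)<-|c|\sqrt t$ on $[1/2,k_0]$. While all patients after the $k_0$th receive $B$, we have $I_k\le k_0$, so on this event the estimated target is at most $1/2$. By (2.1), each of these patients receives $B$ with conditional probability at least $\rho'$. If all of them do, the trial errs. Hence $\liminf N^{-1}\log\beta_n\ge\log\rho'$. ∎

## 5. The optimal compound target

Let $\bar\theta=\sum_sq_s|\theta_s|$ and $v_s=\pi_s(1-\pi_s)$. The compound target of [5] is the unique minimizer of $\omega(\bar\theta)/\Psi_E+\{1-\omega(\bar\theta)\}/\Psi_I$, where $\omega$ is a continuous weight with values in $[0,1)$ and

$$
\Psi_E=\frac12+\frac1{\bar\theta}\sum_sq_s\theta_s\Big(\pi_s-\frac12\Big).
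$$

For the determinant criteria, $\Psi_I=\prod_s4v_s$. For the trace criteria, in the form used in [5, Section 6.2], $\Psi_I^{-1}=\sum_sb_s/(4v_s)$, where the $b_s(\mathbf q)$ are positive, continuous and sum to one. At $\boldsymbol\theta=\mathbf 0$ the target is balanced. Write $\Omega=\omega/(1-\omega)$.

**Proposition 5.1.**

(a) *Suppose that $\sup\omega<1$ and that $\omega(x)/x$ has a finite limit at zero. Then H1 and H2 hold for both types of criteria and every $\varphi$ satisfying* (2.1). *For the determinant criteria, $\bar\kappa_s\le2p_s\sup_x\Omega(x)/x$.*

(b) *For the determinant criteria and the S-shaped weights*
$$\omega_j(x)=t^{2(j+1)}(2-t^2),\qquad t=\frac{x^2}{1+x^2},\quad j\ge1,$$
*H1 holds with $\bar\kappa_s\le p_s\sqrt{2K}$. For $\varphi_{\rm ERADE}$, H2 holds with $\bar\rho_s\le\rho_E$.*

*Proof.* For the determinant criteria, the stationarity equations are

$$
g(\pi_s^*)=\frac{\mu q_s}{2\bar\theta}\,\theta_s,\qquad \mu=\frac{\Omega(\bar\theta)\Psi_I}{\Psi_E^2}. \tag{5.1}
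$$

For the trace criteria they are $g(\pi_s^*)=2v_sq_s\Omega(\bar\theta)\theta_s/(b_s\bar\theta\Psi_E^2)$. In both cases $\pi_s^*-1/2$ cannot have the opposite sign to $\theta_s$, so $1/2\le\Psi_E\le1$.

These equations identify $\kappa_s$. It is even, and it is continuous for $\boldsymbol\theta\ne\mathbf 0$ by uniqueness of the minimizer. As $\boldsymbol\theta\to\mathbf 0$ the target tends to balance, so $\kappa_s$ extends continuously when $\omega(x)/x$ has a finite limit.

(a) For the determinant criteria,

$$
\kappa_s\le2q_s\Omega(\bar\theta)/\bar\theta,\qquad |g(\pi_s^*)|\le2\sup\Omega. \tag{5.2}
$$

For the trace criteria the same bounds hold after division by $b_s$. This proves H1. The target also stays away from 0 and 1, so (2.1) gives H2.

(b) Some stratum has $q_s|\theta_s|\ge\bar\theta/K$. For that stratum, (5.1) gives $\Psi_I\le4v_s\le4K/\mu$. Hence $\mu^2\le16K\Omega(\bar\theta)$. Next, $\omega_j\le\omega_1$ and
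$$t(1-\omega_1)-2(1-t)\omega_1=t(1-t)^2(1+2t+3t^2-t^4)\ge0,$$
so $\Omega(x)\le x^2/2$. Therefore $\kappa_s\le q_s\sqrt{2K}$ for every $s$. The bound on $\bar\rho_s$ is immediate. ∎

### 5.1. Example: S-shaped weights

Take four equally likely strata, a determinant criterion, a weight $\omega_j$ with $j\ge1$, and $\varphi_{\rm ERADE}$ with $\rho_E=2/3$. Then $\bar\kappa^2\le1/2$, $r(\bar\rho)\le3/2$ and $\underline\rho=1/3$. Whatever the effects in the other strata,

$$
1.20\le\theta_{\rm cr}\le2.97 .
$$

For effects up to $1.2$ standard deviations, the probability of a wrong recommendation is asymptotically that of exact balance. With $c=1.96$, the limiting deficiency is at most $c^2/2$, fewer than two patients.

### 5.2. Example: reinforcement in rare strata

For $\varphi_{\rm ERADE}$ with $\rho_E>0$, Proposition 4.1 gives $\theta_{\rm cr}^2\le8\log(2/\rho_E)$, however rare the stratum. Reinforcement removes this ceiling.

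**Corollary 5.1.** *Adopt a determinant criterion, a weight as in Proposition 5.1*(a), *and $\varphi_{BAZ_2}$. With $K$, $\varepsilon$ and $\omega$ fixed, as $p\to0$,*

$$
\theta_{\rm cr}^2=\frac{8}{Kp}\log\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)\{1+O(p)\},
$$

*uniformly in $c$ and in the effects and probabilities of the other strata.*

*Proof.* By (5.2), $\bar\kappa=O(p)$ and the odds of the target are bounded. Hence $\log\{(1-\bar\rho)/\bar\rho\}\ge h/p-O(1)$, and $\theta_{\rm cr}^2\ge\theta_*^2\ge(8h/p)\{1-O(p)\}$. Conversely, $\underline\rho=(1+e^{h/p})^{-1}$, so Proposition 4.1(b) gives $\theta_{\rm cr}^2\le8\log(1+e^{h/p})$. ∎

### 5.3. Example: chi-square weights

The simulations of [5] use a chi-square distribution function as weight. Its rapid approach to one violates H1 and changes the conclusion.

**Proposition 5.2.** *Adopt a determinant criterion, let $\omega$ be a chi-square distribution function, and let $\varphi$ satisfy* (2.1). *For every $\theta>0$ there is a constant $C$ such that $\beta_n(\theta)\ge\exp\{-C(\log N)^2\}$ for large $n$.*

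*Proof.* By (5.1), $|g(\pi_s^*)|\le\mu/2$, so
$$\frac1{4v_s}=1+|\pi_s^*-\tfrac12|\,|g(\pi_s^*)|\le1+\mu/4 .$$
Since $\mu\ge\Omega\Psi_I$, for large $\bar\theta$ we obtain $(1+\mu)^{K+1}\ge\Omega(\bar\theta)\ge e^{\bar\theta/4}$. By (5.1) again, there is $C_1$ such that, for large $N$, the conditions $\hat\theta_1\le-C_1\log N$ and $\hat p_1\ge p/2$ force the estimated target below $N^{-2}$, whatever the other estimates are.

Choose $k_0$ beyond which $\hat p_1\ge p/2$. The event that $X(t)\le-C_1t\log N$ on $[1/2,k_0]$ has probability at least $\exp\{-C(\log N)^2\}$. On it, as long as $A$ is not assigned after the $k_0$th patient, we have $I_k\le k_0$ and $x_k\ge1/N$. By (2.1), $A$ then has allocation probability at most $N^{-2}$. So with conditional probability at least $1-1/N$ it is never assigned again, and the trial errs. ∎

## 6. Discussion

The loss measured by the compound criterion is real for estimation. For choosing a treatment, under H1–H3 and for effects below $\theta_*$, it costs only a bounded number of patients. This criterion also separates options that look similar in terms of variance. Jumps remove the first-order excess in the probability of a wrong recommendation, reinforcement widens the range of protected effects in rare strata, and the tail of the ethical weight can decide whether errors are exponentially rare.

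We have not determined $\theta_{\rm cr}$ exactly outside the limit in Corollary 5.1. For smooth functions, we have no result between $\theta_*$ and the bounds of Proposition 4.1. Constant positive weights, unknown variances and nonnormal responses are not covered, and all results are asymptotic.

## Appendix

Write $\delta_k$ for the indicator that the $k$th patient of a stratum receives $A$, and put $S_k=I_k\hat\theta_k$ and $D_k=k(x_k-1/2)$. Then
$$D_k=I_k\,g(x_k),\qquad I_k=k/4-D_k^2/k,$$
and $I_k\ge1/2$ after the initial stage. Let $y_k$ and $\varphi_k$ be the estimated target and the allocation probability for patient $k+1$. Constants $C$ may change from line to line, and $N$ is large.

### A.1. Proof of Lemma 2.1

Let $\bar Y_k$ be the mean of the first $k$ responses in a stratum with effect $\theta$. Direct calculation gives

$$
S_{k+1}-S_k=\tfrac k{k+1}(\delta_{k+1}-x_k)(Y_{k+1}-\bar Y_k),\qquad
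I_{k+1}-I_k=\tfrac k{k+1}(\delta_{k+1}-x_k)^2. \tag{A.1}
$$

We claim that, given all past assignments and estimates, the stratum means are independent, and $\bar Y_k$ is normal with variance $1/k$ and mean $\mu_B+\theta x_k$. Here $\mu_B$ is the mean under $B$ in that stratum.

This holds after the initial stage. If it holds at some step, then given the next assignment, $Y_{k+1}-\bar Y_k$ is $N(\theta(\delta_{k+1}-x_k),1+1/k)$ and is uncorrelated with $\bar Y_{k+1}$. So the claim persists. By (A.1), the increment of $S$ is conditionally normal with mean $\theta(I_{k+1}-I_k)$ and variance $I_{k+1}-I_k$. These are the transition laws of the Brownian construction.

Now suppose that $I_k\le H$. Then one treatment, say $B$, has at most $2H$ of the first $k$ patients. Up to that point, $|\hat\theta|\le\sup_{1/2\le t\le H}|X_s(t)|/t$. By H1, the estimated target is eventually bounded away from 1 by an amount depending only on $X_s$ and $H$.

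Thus, beyond an index depending only on these, the allocation proportion exceeds the target. By H2, $B$ is then assigned whenever the uniform variable exceeds a fixed $\rho\in(\bar\rho_s,1)$. This can happen at most $2H$ times, which bounds $k$ as required. Finally, $X_s(t)/t\to\theta_s$. ∎

### A.2. The imbalance given the end point

Put $T=N/4$. Let $P^b$ be the law conditional on $X(T)=b$. We realize it as $X(t)=W(t)+tb/T$, where $W$ is a Brownian bridge on $[0,T]$, independent of the other motions and of the uniform variables. This law does not depend on $\theta$.

**Lemma A.1.** *Assume H1 and H2, and let $\kappa>\bar\kappa$ and $0<\lambda<\theta_*^2/2$. Uniformly in $b$ and $j\le N$,*

$$
|D_j|\le\kappa|b|+R_j,\qquad E^b\exp(\lambda R_j^2/N)\le C .
$$

*If $b=O(\sqrt N)$, then $\max_{j\le N}|D_j|=O_P(\sqrt N)$, and $\limsup_N N^{-1/2}E^b|D_{\lceil\epsilon N\rceil}|\le C\sqrt\epsilon$ for $0<\epsilon<1$.*

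*Proof.* Choose $\kappa'\in(\bar\kappa,\kappa)$ and $\rho\in(\bar\rho,1)$ with $\lambda(\kappa'^2+r^2)<2$, where $r=r(\rho)$. From a fixed index $k_0$ onwards, $|g(y_k)|\le\kappa'|S_k|/I_k$, and $\varphi_k\le\min(y_k,\rho)$ when $x_k>y_k$. We bound $D_j$ from above; the lower bound is symmetric.

*Step 1: the last crossing.* Let $l\in[k_0,j)$ be the last index with $x_l\le y_l$. Then $D_l\le I_l\,g(y_l)\le\kappa'|S_l|$. If there is no such index, we start from $D_{k_0}\le k_0/2$ instead.

Suppose first that $\rho\ge1/2$. When $x_k>y_k$, define

$$
J_k=(\delta_{k+1}-x_k)^2,\quad e_k=\varphi_k(1-\varphi_k)+(x_k-\varphi_k)^2,\quad \psi_k=(\varphi_k-\tfrac12)^+/e_k,
$$

$$
m_k=\delta_{k+1}-\varphi_k-\psi_k(J_k-e_k).
$$

Otherwise let $m_k=0$. Conditionally on all the Brownian motions, the $m_k$ are martingale differences. When $x_k>y_k$,

$$
D_{k+1}-D_k\le m_k+\psi_kJ_k,\qquad \psi_k\le g(y_k)^+\le\kappa'|S_k|/I_k .
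$$

The two possible values of $m_k$ differ by 1 if $\varphi_k\le1/2$. Otherwise, with $a=x_k-1/2$, they differ by

$$
1+2a\psi_k=\frac{1/4+a^2}{1/4+a^2-2a(\varphi_k-1/2)}\le\frac1{2(1-\varphi_k)}\le r,
$$

because $a\le1/4+a^2$.

Define $Z_{k_0}=0$ and $Z_{k+1}=(Z_k+m_k)^+$. Then $Z_j$ dominates every sum of consecutive $m_k$ ending at $j-1$. Hoeffding's lemma and $\cosh(u^+)\le\cosh u$ give $E\cosh(tZ_j)\le e^{t^2r^2j/8}$. Consequently,

$$
P(Z_j\ge d\mid X_1,\dots,X_K)\le2e^{-2d^2/(r^2j)}. \tag{A.2}
$$

If $\rho<1/2$ and $r=1$, use the same argument with $\rho=1/2$.

If $r<1$, take instead $m_k=\mathbf 1\{\zeta_{k+1}\le\rho\}-1/2$ for all $k$, which dominates $D_{k+1}-D_k$ when $x_k>y_k$. With $\ell=\log\{(1-\rho)/\rho\}$ we have $Ee^{2\ell m_k}=1$, so $P(Z_j\ge d)\le e^{-2\ell d}$. Since $Z_j\le j/2$ and $r^2=1/(2\ell)$, (A.2) holds again.

In all cases,

$$
D_j\le C+Z_j+\kappa'\Big\{|S_l|+\sum_{l<k<j}\frac{|S_k|}{I_k}J_k\Big\}.
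$$

*Step 2: a Brownian functional.* Define

$$
\Lambda_t(X)=\sup_{0\le u\le t}\Big\{|X(u)|+\int_u^t\frac{|X(v)|}v\,dv\Big\}.
$$

Let $\operatorname{osc}(X)$ be the largest oscillation of $X$ over a subinterval of $[0,T]$ of length one. By (A.1), $J_k=(1+1/k)(I_{k+1}-I_k)$. Also $(1+1/k)/I_k\le1/v+C/v^2$ for $v\in[I_k,I_{k+1}]$, and $|X(v)|\le(v+1)\operatorname{osc}(X)$. Comparing the sum with the integral yields

$$
|D_j|\le\kappa'\Lambda_{j/4}(X)+Z_j+C\{1+\operatorname{osc}(X)\log N\}. \tag{A.3}
$$

Here $Z_j$ is now the larger of the two one-sided variables, and the factor 2 in (A.2) becomes 4.

Moreover, $\Lambda_t(X)\le\Lambda_t(W)+|b|t/T$ and $\operatorname{osc}(X)\le\operatorname{osc}(W)+|b|/T$. We may therefore take
$$R_j=\kappa'\Lambda_T(W)+Z_j+C\{1+\operatorname{osc}(W)\log N\}.$$

*Step 3: exponential moments.* Let $f$ be absolutely continuous on $[0,1]$, with $f(0)=f(1)=0$ and $\int f'^2\le1$. For $0<u\le1$, let $L_u(v)$ equal $1+\log(1/u)$ for $v\le u$ and $\log(1/v)$ for $v>u$. Then $\int L_u=1$ and $\int L_u^2=2-u$. Hence

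$$
|f(u)|+\int_u^1\frac{|f(v)|}v\,dv=\int_0^1|f|'\,(L_u-1)\le\sqrt{1-u}.
$$

So $\Lambda_1$ is at most 1 on the Cameron–Martin unit ball of the standard bridge. It is also finite almost surely.

An almost surely finite seminorm $\Lambda$ of a centred Gaussian process that is at most 1 on this ball satisfies $Ee^{a\Lambda^2}<\infty$ for $a<1/2$ [6]. By scaling, $E\exp\{a\Lambda_T(W)^2/N\}\le C$ for $a<2$. By (A.2), the same bound holds for $Z_j/r$, conditionally on the Brownian motions. Now use

$$
\{\kappa'\Lambda_T(W)+Z_j\}^2\le(\kappa'^2+r^2)\{\Lambda_T(W)^2+Z_j^2/r^2\}.
$$

A union bound gives $E\exp\{\operatorname{osc}(W)^2/C\}\le CN$. By Jensen's inequality, $E\exp\{a\operatorname{osc}(W)^2(\log N)^2/N\}$ is then bounded for every $a$. Hölder's inequality absorbs this term and proves the first claim.

The other two claims follow from (A.3) with $\rho\ge1/2$, the bound $E\Lambda_t(W)\le C\sqrt t$, and Doob's inequality for $\sum m_k$. ∎

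**Lemma A.2.** *Assume H1–H3. There are variables $\xi_N$, depending only on $W$ and the uniform variables, which converge in law to $\xi\sim N(\kappa_0c/2,\tau^2)$ and have the following property. For every fixed $w$, under $P^b$ with $b=c\sqrt T+w$,*
$$D_N/\sqrt N-\xi_N\to0\quad\text{in probability}.$$

*Proof.* Fix $\epsilon>0$. By Lemma A.1, uniformly for $\epsilon N\le k<N$,
$$I_k=k/4-O_P(1),\qquad S_k=X(k/4)+o_P(\sqrt N),\qquad \hat\theta_k=O_P(N^{-1/2}).$$
The other estimates are consistent by Lemma 2.1. Hence H1 gives, uniformly in the same range,

$$
k(y_k-\tfrac12)=\kappa_0X(k/4)+o_P(\sqrt N). \tag{A.4}
$$

*Functions with a jump.* Define

$$
R'=\max_{0\le j\le N}\Big\{\sum_{k=N-j+1}^N\big(\mathbf 1\{\zeta_k\le\tfrac12-\eta\}-\tfrac12\big)+\frac{\eta j}2\Big\}.
$$

This is the maximum of a random walk with bounded steps and negative drift, so it has an exponential tail uniformly in $N$. Suppose that $x_k>y_k$ and $|y_k-1/2|\le\eta$ for $N-j<k<N$, where $j\le N/2$. Then

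$$
D_N\le D_{N-j}+1+R'-\eta j/2. \tag{A.5}
$$

Since $\max|D_k|=O_P(\sqrt N)$, with probability tending to one the last index $l<N$ with $x_l\le y_l$ exceeds $N-N^{2/3}$. By (A.4) and (A.5),
$$D_N\le l(y_l-\tfrac12)+O_P(1)=\kappa_0b+o_P(\sqrt N).$$
The lower bound is symmetric, so we can take $\xi_N=\kappa_0c/2$.

*Smooth functions.* By (A.4), uniformly for $\epsilon N\le k<N$,

$$
D_{k+1}=\Big(1-\frac\gamma k\Big)D_k+\frac{(1+\gamma)\kappa_0X(k/4)+o_P(\sqrt N)}k+(\delta_{k+1}-\varphi_k).
$$

In the solution of this recursion we may replace $\delta_{k+1}-\varphi_k$ by $\mathbf 1\{\zeta_{k+1}\le1/2\}-1/2$. Indeed, the difference contributes a martingale whose predictable variation is at most $\sum|\varphi_k-1/2|=o_P(N)$.

Solve from $\lceil\epsilon N\rceil$ and then let $\epsilon\to0$, using the last claim of Lemma A.1. This proves the approximation with

$$
\xi_N=\frac{\kappa_0c}2+\frac1{\sqrt N}\Big\{\sum_{k\le N}\Big(\frac kN\Big)^\gamma\big(\mathbf 1\{\zeta_k\le\tfrac12\}-\tfrac12\big)+(1+\gamma)\kappa_0\int_0^1t^{\gamma-1}W(tT)\,dt\Big\}.
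$$

The sum is asymptotically normal with variance $N/\{4(1+2\gamma)\}$. The integral is independent of it and normal, with variance $T/\{(1+\gamma)^2(1+2\gamma)\}$. Together they give $\tau^2$. ∎

**Lemma A.3.** *Assume H1 and H2, and let $\varphi$ have a jump. Then, for all $b$ and all $d\ge0$,*
$$P^b(|D_N|>C|b|+d)\le Ce^{-d/C}.$$

*Proof.* Fix $\kappa>\bar\kappa$ and a small $\epsilon_0>0$. As $|D_N|\le N/2$, we may assume $|b|\le\epsilon_0N$, and we may discard events of probability at most $Ce^{-N/C}$.

By Lemma A.1 and the tail of the bridge, we can thus suppose that
$$\max_k|D_k|\le(\kappa+1)\epsilon_0N,\qquad \sup|X|\le2\epsilon_0N .$$
For small $\epsilon_0$, this implies $I_k\ge N/10$ and $|y_k-1/2|\le\eta$ for $N/2\le k<N$. By (A.5) and the tail of $R'$, we can also suppose that the last index $l=N-j<N$ with $x_l\le y_l$ is at least $N/2$.

The variable $R''=\sup_t\{|W(T-t)|-\eta t/\kappa\}$ has an exponential tail uniformly in $T$, by the formula for a bridge crossing a line. If $D_l>0$, then

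$$
D_l\le\kappa|X(I_l)|\le\kappa(|b|+R'')+\eta\,(j/4+D_l^2/l).
$$

For small $\epsilon_0$ we have $\eta D_l/l\le1/2$. So, whatever the sign of $D_l$,
$$D_l\le2\kappa(|b|+R'')+\eta j/2 .$$
Now (A.5) gives $D_N\le2\kappa(|b|+R'')+R'+1$. The lower bound is symmetric. ∎

### A.3. Proofs of Theorems 3.1 and 4.1

Put

$$
U=S_N-c\sqrt{I_N},\qquad V=T-I_N=D_N^2/N,\qquad \Delta=\sqrt T-\sqrt{I_N}.
$$

Then $0\le\Delta\le\min(\sqrt V,V/\sqrt T)$. If the other motions and the uniform variables are regarded as known at time zero, $I_N\le T$ is a stopping time for $X$. The likelihood ratio of $P_\theta$ to $P_0$ at that time is $\exp(\theta S_N-\theta^2I_N/2)$. Dividing by the normal tail approximation, we obtain

$$
Q_n(\theta)\sim\frac{\theta\sqrt T}{\Phi'(c)}\,E_0\big[e^{\theta U+\theta^2V/2-\theta c\Delta};\ U\le0\big]. \tag{A.6}
$$

*Step 1: a local limit.* Let $f(u,v)$ be continuous on $\{u\ne0\}$, vanish for $v\ge L$, and satisfy $|f|\le Ce^{-a|u|}$ for some $a>0$. We claim that

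$$
\sqrt T\,E_0f(U,V)\to\Phi'(c)\,E\int f(u,\xi^2)\,du. \tag{A.7}
$$

Conditioning on $X(T)=b=c\sqrt T+w$, the left side equals $\int E^bf(U,V)\,\Phi'(c+w/\sqrt T)\,dw$. Under $P^b$,

$$
U=w(1-V/T)+W(T-V)+c(\Delta-V/\sqrt T).
$$

Since $\sup_{v\le L}|W(T-v)|$ has Gaussian tails uniformly in $T$, the integrand is at most $Ce^{-a|w|/2}$ in absolute value.

For fixed $w$, Lemma A.2 and the continuity of the bridge near $T$ show that $(U,V)$ differs from $(w+W(T-\xi_N^2),\xi_N^2)$ by $o_P(1)$. Here we set $W=0$ at negative times. The pair $(W(T-\xi_N^2),\xi_N^2)$ is tight and does not involve $w$.

Along any subsequence on which this pair converges in law to some $(\Xi,\xi^2)$, we have $E^bf(U,V)\to Ef(w+\Xi,\xi^2)$ for all but countably many $w$. Integration over $w$ removes the shift $\Xi$, and (A.7) follows.

*Step 2: uniform integrability.* By the strong Markov property, under $P_0$,

$$
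U':=X(T)-c\sqrt T=U+\sqrt V\,G-c\Delta, \tag{A.8}
$$

where $G$ is standard normal and independent of $(U,V)$. On $\{|G|\le1\}$ we have $|U'|\le|U|+(1+|c|)\sqrt V$. So for $a>0$, $\lambda'>\lambda$ and any set $F$,

$$
\sqrt T\,E_0[e^{-a|U|+\lambda V};V\in F]\le C\int e^{-a|w|}\,E^{c\sqrt T+w}[e^{\lambda'V};V\in F]\,dw. \tag{A.9}
$$

Let $\lambda'<\theta_*^2/2$ and $\kappa>\bar\kappa$. Lemma A.1, applied with a slightly larger exponent, gives $|D_N|\le\kappa|w|+R$, where $E^be^{\lambda'R^2/N}\le C$. As $|D_N|\le N/2$, it follows that $V\le R^2/N+\kappa|w|$. Hence

$$
\sqrt T\,E_0e^{-a|U|+\lambda V}\le C\qquad\text{if }0<\lambda<\theta_*^2/2\text{ and }\lambda\bar\kappa<a. \tag{A.10}
$$

*Step 3: the limit* (3.1). Suppose that $\theta\tau<1$ and that, for some $\lambda>\theta^2/2$,

$$
\sqrt T\,E_0[e^{\theta U+\lambda V};\ U\le0]\le C. \tag{A.11}
$$

Truncating in $V$ and applying (A.7), for $\lambda'$ near $\theta^2/2$ we get
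$$\sqrt T\,E_0[e^{\theta U+\lambda'V};U\le0]\to\theta^{-1}\Phi'(c)\,Ee^{\lambda'\xi^2}.$$
Since $|\theta c\Delta|\le\theta|c|V/\sqrt T$, (A.6) then gives $Q_n(\theta)\to Ee^{\theta^2\xi^2/2}$. This is the right side of (3.1).

If $\theta<\theta_*$, then $\theta\bar\kappa<2$. So (A.10), with $a=\theta$ and $\lambda$ slightly above $\theta^2/2$, proves (A.11).

*Step 4: the size.* By (A.8),

$$
P_0(U>0)-\{1-\Phi(c)\}=E_0\big[\mathbf 1\{U>0\}-\Phi\big((U-c\Delta)/\sqrt V\big)\big],
$$

where the bracket is zero if $V=0$. Fix $a>0$ so small that (A.10) holds with $\lambda=a^2$.

By the mean value theorem, deleting $c\Delta$ changes the bracket by at most $CT^{-1/2}e^{-a|U|+a^2V}$. The expectation of this bound is $O(1/T)$.

The remaining function, $\mathbf 1\{u>0\}-\Phi(u/\sqrt v)$, is odd in $u\neq0$ and is bounded in absolute value by $e^{-a|u|+a^2v/2}$. By (A.7) and (A.10), its expectation is $o(T^{-1/2})$. This completes the proof of Theorem 3.1.

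*Step 5: proof of Theorem 4.1.* Theorem 3.1 gives $\theta_{\rm cr}\ge\theta_*$, and the statement for $\theta>\theta_{\rm cr}$ holds by definition. For $\theta<\theta_{\rm cr}$, it suffices to prove (A.11); the limit of $d_n$ then follows as in Corollary 3.1.

Choose $\theta'>\theta$ with $\limsup N^{-1}\log Q_n(\theta')\le0$, and take $\theta^2/2<\lambda<\lambda'<\theta\theta'/2$. By (A.6) and $\Delta\le\sqrt T$,
$$E_0[e^{\theta'U+\theta'^2V/2};U\le0]\le e^{o(N)}.$$
Moreover,

$$
\theta U+\lambda V=\frac\theta{\theta'}\Big(\theta'U+\frac{\theta'^2V}2\Big)-\Big(\frac{\theta\theta'}2-\lambda\Big)V .
$$

By Jensen's inequality, the contribution of $\{V>\epsilon N\}$ to (A.11) is exponentially small for every $\epsilon>0$.

On $\{V\le\epsilon N\}$, let $H=(|D_N|-C|c|\sqrt T)^+$, with $C$ as in Lemma A.3. Then $H\le\sqrt\epsilon N$, so $V\le C'+2\sqrt\epsilon H$ for a constant $C'$. By Lemma A.3, under $P^{c\sqrt T+w}$ the variable $H$ is at most $C|w|$ plus a variable with a uniformly exponential tail. For small $\epsilon$, therefore,
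$$E^{c\sqrt T+w}[e^{\lambda'V};V\le\epsilon N]\le Ce^{\theta|w|/2}.$$
Now (A.9), with $a=\theta$ and $F=[0,\epsilon N]$, completes the proof of (A.11). ∎
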